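\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tB}{\widetilde{\mathcal{B}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{\bf The Infinite-Depth Neural Variation Space in the Plane:\\ Differences of Convex Functions and Random Walks}
\author{Claude}
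\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As depth grows, the ReLU networks of unit path norm fill out a limiting class of functions. Nakhleh and Nowak determined this class, up to a constant factor, for one input variable, and asked for a description of the deep classes for several variables. We describe the limiting class in the plane, up to a squared logarithm: it consists of the differences of Lipschitz convex (DC) functions. On every planar dataset of $N$ points, the least path norm of an interpolating network is within a factor $O(\log^2 N)$ of the least DC norm of an interpolant, which is the value of a linear program. Every function of unit DC norm can be uniformly approximated to accuracy $\epsilon$ with path norm $O(\log^2(1/\epsilon))$. The key step is an inequality, valid in any input dimension, that bounds the path norm of a maximum by the hitting time and drift of a Markov chain. It shows that the maximum of any $n$ bounded affine functions of two variables has an exact representation of path norm $O(\log^2 n)$. The DC description fails by a polynomial factor in dimension five and above. We leave open dimensions three and four, and whether the logarithms are necessary.
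\end{abstract}

\section{Introduction}

A network trained with a penalty on its weights prefers the functions that it can represent cheaply. To understand this preference, one wants a formula for the cost of a function that makes no reference to networks. Such formulas exist for one hidden ReLU layer. The cost is essentially the total variation of the second derivative for univariate functions \citep{savarese2019}, and a total variation in the Radon domain for multivariate ones \citep{ongie2020,parhi2021}.

For deep networks, the corresponding cost is the \textit{path norm} \citep{neyshabur2015}. It gives rise to an increasing sequence of Banach spaces $\cV_2\subset\cV_3\subset\cdots$ with unit balls $\cB_L$, known as neural tree spaces \citep{e2020} or deep variation spaces \citep{nakhleh2026}. Their definition is recursive and says little about which functions they contain. \citet{nakhleh2026} proved that $\cB_2\subset\cB_L\subset2\cB_2$ for univariate inputs, so that the shallow formula remains valid at every depth. This is false for two inputs, where $\cV_3$ is already larger than $\cV_2$. They identify the characterization of the deep classes as the main problem left by their work, and raise the possibility of a nontrivial limit as $L\to\infty$.

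We study that limit, which records the cost of a function when neither width nor depth is restricted. One constraint on it is known: a network of unit path norm is a difference of two convex $1$-Lipschitz functions. The converse is much less clear. A convex function is a maximum of many affine functions, while a ReLU compares only two quantities. If $n$ affine functions are compared one after another, the path norm pays for the length of a tour through their slopes, and in the plane this length can be of order $\sqrt n$.

Our main observation is that the tour may be \textit{random}. An average of networks costs no more than the average of their costs, so a random tour pays only for its drift, and steps of mean zero are free. A random walk on a fine planar grid has drift only at the boundary, and it visits every site after accumulating very little of it. We obtain the following results.

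\begin{enumerate}
\item \textbf{A hitting-time bound for maxima.} In any input dimension, the path norm of a maximum of networks is controlled by the hitting time of a Markov chain on those networks, multiplied by its mean drift (Theorem~\ref{th:chain}).

\item \textbf{Planar convex functions are cheap.} A normalized convex function on the square with $n$ affine pieces is exactly a finite network of path norm $O(\log^2n)$, however the pieces are arranged (Theorem~\ref{th:exact}). An arbitrary Lipschitz convex function can be approximated with error $\exp(-\Omega(\sqrt K))$ at path norm $K$, by a network in which only the biases depend on the target (Theorem~\ref{th:approx}).

\item \textbf{A characterization of the limiting class in the plane.} On $N$ points, the infinite-depth norm and the DC norm agree up to a factor $O(\log^2N)$ (Theorem~\ref{th:main}). Every continuous function has the same polynomial approximation exponent under the two norms (Corollary~\ref{cor:rates}). To our knowledge, this is the first intrinsic two-sided description of a deep ReLU variation norm for more than one input variable.

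\item \textbf{Failure in high dimension.} For $d\ge5$, the two norms can differ by a power of $N$, even at unlimited depth (Theorem~\ref{th:highdim}).
\end{enumerate}

The planar characterization holds up to logarithmic factors. We do not prove that the two spaces are equal.

\section{Deep variation spaces and differences of convex functions}

\subsection{Definition of the limiting space $\cV_\infty$}

Let $\Omega:=[-1,1]^d$, and write $f_+:=\max\{f,0\}$. Following \citet{nakhleh2026}, define
\begin{align}
\tB_1:=\{x\mapsto w^\top x+b:\ \|w\|_\infty\le1,\ |b|\le1\},\qquad
\tB_{L+1}:=\aconv\{f_+:\ f\in\tB_L\},
\end{align}
where $\aconv$ denotes finite linear combinations whose coefficients have absolute sum at most one. The ball $\cB_L$ is the closure of $\tB_L$ in $C(\Omega)$, and $\|\cdot\|_{\cV_L}$ is its gauge. Since $(f_+)_+=f_+$, these sets increase with $L\ge2$. We put
\begin{align}
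\cB_\infty:=\overline{\bigcup_{L\ge2}\cB_L},\qquad \|f\|_{\cV_\infty}:=\inf\{t>0:\ f\in t\cB_\infty\}.
\end{align}
The set $\cB_\infty$ is closed, bounded and absolutely convex, so it is the unit ball of a Banach space $\cV_\infty$. Using another norm on the first-layer weights changes these norms by factors depending only on $d$ and on that norm.

Our constructions give finite networks, so we also use the gauge $\Phi_L$ of $\tB_L$. Equivalently, $\Phi_L(f)$ is the infimal path norm of a finite network with $L-1$ hidden layers that equals $f$ on $\Omega$. The path norm is the sum, over all paths from a first-layer neuron to the output, of the absolute product of the weights, where a first-layer neuron contributes the factor $\max\{\|w\|_\infty,|b|\}$. Hidden biases are weights leaving a constant neuron, and they are charged like all other weights.

For $L\ge2$, the gauge $\Phi_L$ is homogeneous, satisfies the triangle inequality, and dominates $\|\cdot\|_{\cV_L}$ and $\|\cdot\|_{\cV_\infty}$. It also satisfies
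\begin{align}\label{eq:rules}
\Phi_{L+1}(f)\le\Phi_L(f),\qquad \Phi_{L+1}(f_+)\le\Phi_L(f).
\end{align}
An affine function $\ell(x)=w^\top x+b$ is a combination of the neurons $(\pm x_j)_+$ and $1$, which gives
\begin{align}\label{eq:kappa}
\Phi_2(\ell)\le\kappa(\ell):=2\|w\|_1+|b|.
\end{align}
Throughout, $C$ denotes an absolute constant whose value may change between statements.

\subsection{A depth-independent constraint}

Define
\begin{align}
\cC:=\{u:\Omega\to\R\ \text{convex}:\ |u(0)|\le1,\ |u(x)-u(x')|\le\|x-x'\|_1\ \text{for all }x,x'\},\qquad \cD:=\cC-\cC.
\end{align}
The set $\cD$ is compact and absolutely convex. Its gauge $\|\cdot\|_{\DC}$ is a Banach norm on the space $\DC$ of differences of Lipschitz convex functions. Every $u\in\cC$ has a supporting affine function with slope in $[-1,1]^d$ at each point of $\Omega$. At interior points any subgradient will do, and at boundary points one takes a limit.

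The next fact is known in substance. The identity behind it is classical \citep{hartman1959} and underlies the tropical description of ReLU networks \citep{zhang2018}. \citet{siahkamari2020} bound the DC seminorm of a network by its absolute weights.

\begin{proposition}\label{prop:easy}
In every dimension, $\cB_\infty\subset\cD$.
\end{proposition}
\begin{proof}
We have $\tB_1\subset\cC\subset\cD$. If $u,v\in\cC$, then $\max\{u,v\}\in\cC$ and $(u-v)_+=\max\{u,v\}-v$. Thus $\cD$ is preserved by positive parts, as well as by absolutely convex combinations and uniform limits.
\end{proof}

For $d=1$, the space $\DC$ consists of the continuous functions whose second derivative is a finite measure. Lemma~4.1 and Theorem~4.3 of \citet{nakhleh2026} therefore say that $\cV_\infty=\DC$ with equivalent norms. For $d>1$, those authors deduce a bound on the second-order variation along lines. That condition is far from sufficient.

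\begin{remark}
Choose $x_1,\dots,x_n$ in the interior of the square with no three collinear, and let $f(x):=\sum_i(\rho-\|x-x_i\|_1)_+$. For small $\rho$, the pyramids are disjoint and no line meets three of them. The second-order variation of $f$ along every line is then bounded independently of $n$. However, if $f=u-v$ with $u,v\in t\cC$, each subdifferential $\partial v(x_i)$ contains a translate of $[-1,1]^2$. These sets have disjoint interiors and lie in $[-t,t]^2$. Hence $\|f\|_{\cV_\infty}\ge\|f\|_{\DC}\ge\sqrt n$.
\end{remark}

\section{Path norms of maxima and random walks}

\subsection{A hitting-time bound}

Let $P$ be the transition matrix of an irreducible Markov chain $(X_t)$ on a finite set $G$, with stationary distribution $\mu$. Write $\tau_q:=\min\{t\ge0:X_t=q\}$, and let $H\ge1$ be an upper bound on all the expected hitting times $\bE_p\tau_q$. Given functions $F_p$ indexed by $p\in G$, define their \textit{drift} by
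\begin{align}
\delta_p:=\sum_{q\in G}P(p,q)F_q-F_p.
\end{align}

\begin{theorem}\label{th:chain}
Let $d\ge1$ and $L,n\ge2$. Let $f_1,\dots,f_n$ and $(F_p)_{p\in G}$ be functions on $\Omega$, each with $\Phi_L$ at most $M$. For any assignment $\pi:\{1,\dots,n\}\to G$,
\begin{align}\label{eq:chain}
\Phi_{L+n-1}\Big(\max_{i\le n}f_i\Big)\le 5M+2\sum_{i=1}^n\Phi_L\big(f_i-F_{\pi(i)}\big)+\lceil2H\rceil\,\lceil\log_2n\rceil\sum_{p\in G}\mu(p)\,\Phi_L(\delta_p).
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:chain}. It follows the difference between a partial maximum and the moving reference function $F_{X_t}$. Moving the reference costs only the drift. When the reference equals $f_i$, one ReLU inserts $f_i$ into the maximum at no cost. The process is complete once all the states $\pi(i)$ have been visited. The factor $H\log n$ is the usual bound on the time this takes \citep{matthews1988}.

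The theorem is most effective for two-parameter families. On an $m\times m$ grid, the drift of a smooth family is of order $m^{-2}$, while the hitting time is of order $m^2\log m$.

\begin{corollary}\label{cor:pool}
Let $d\ge1$ and $L,m\ge2$. Let $(F_p)$ be indexed by the torus $\Z_m^2$, with $\Phi_L(F_p)\le M$, and let $\Delta$ be the five-point discrete Laplacian in the variable $p$. Then
\begin{align}
\Phi_{L+m^2-1}\Big(\max_pF_p\Big)\le5M+C\log^2m\sum_{p\in\Z_m^2}\Phi_L(\Delta F_p).
\end{align}
\end{corollary}

The proof is in Appendix~\ref{app:hitting}. If the $F_p$ are samples of a fixed smooth periodic family of affine functions, the sum is bounded independently of $m$. Max-pooling over such a family of $m^2$ features thus costs $O(\log^2m)$.

\subsection{Convex functions in the plane}

The supporting planes of a convex function of two variables form a two-parameter family, indexed by slope. This family need not be smooth, but convexity controls its drift just as well.

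\begin{theorem}\label{th:exact}
Let $d=2$, and let $u\in\cC$ be the maximum of $n\ge2$ affine functions. Then
\begin{align}
\Phi_{n+1}(u)\le C\log^2n.
\end{align}
In particular, this holds for the maximum of any $n$ elements of $\tB_1$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. No assumption is made on the sizes or shapes of the pieces, or on the separation of their slopes. The network is finite, but it may be exponentially wide, because it keeps track of which slopes the walk has visited. This bookkeeping is unnecessary if a small error is allowed.

\begin{theorem}\label{th:approx}
Let $d=2$ and $0<\epsilon\le1/2$. Every $f\in\cD$ is within uniform distance $\epsilon$ of a ReLU network with
\begin{align}
\text{path norm at most } C\log^2(1/\epsilon),\qquad \text{width at most }C\epsilon^{-2},\qquad\text{depth at most }C\epsilon^{-2}\log^2(1/\epsilon).
\end{align}
The architecture and all weights other than the biases depend only on $\epsilon$.
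\end{theorem}

The proof is in Appendix~\ref{app:approx}. The network solves an optimal stopping problem in which a walker on the grid of slopes may stop at any time and collect the value at $x$ of the current supporting plane. It repeats a single layer, which averages neighboring neurons, adds an affine function and applies the ReLU.

\subsection{Comparison to other constructions}

The standard networks for a maximum use a binary tree of comparisons \citep{arora2018} or a sequence of them \citep{hanin2019}. Ordering the sequence along a short tour of the slopes \citep{few1955} gives path norm $O(\sqrt n)$ in the plane. \citet{brunck2026} recently proved that two hidden layers represent every continuous piecewise linear function. That result minimizes depth, whereas Theorem~\ref{th:exact} spends depth in order to reduce the norm.

Earlier approximation bounds under a norm budget $K$ concern smoothness classes \citep{jiao2023,yang2025}. For planar Lipschitz functions, the optimal error with one hidden layer is of order $K^{-2/3}$, and \citet{maiale2026} obtains $O(K^{-5/7})$ with two. A function in $\cD$ need not have any H\"older smoothness beyond Lipschitz continuity, yet Theorem~\ref{th:approx} gives error $\exp(-\Omega(\sqrt K))$ on all of $\cD$. The theorem applies equally to functions with curved creases, with infinitely many corners, or with Hessians supported on fractals.

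The recursion in Theorem~\ref{th:approx} is the envelope of \citet{snell1952}. Networks have been used before to carry out value iteration \citep{tamar2016} and to approximate the values of given stopping problems \citep{gonon2024}. Here the stopping problem is designed to represent a prescribed function at small path norm. The squared logarithm is the one that appears in the cover time of the planar random walk \citep{dembo2004}.

\section{Characterization of the limiting class}

\subsection{Interpolation and approximation in the plane}

Fix distinct points $x_1,\dots,x_N\in\Omega$. For labels $y\in\R^N$, let $\|y\|_{\cV_L}$ and $\|y\|_{\DC}$ denote the infimal norms of a function with $f(x_i)=y_i$ for all $i$.

The second quantity is easy to compute, as in \citet{siahkamari2020}. Put $x_0:=0$. Then $\|y\|_{\DC}$ is the least $t$ for which there are numbers $u_i,v_i$ and vectors $p_i,q_i$ satisfying
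\begin{equation}\label{eq:lp}
\begin{aligned}
&u_i-v_i=y_i &&(1\le i\le N),\\
&u_j\ge u_i+p_i^\top(x_j-x_i),\quad v_j\ge v_i+q_i^\top(x_j-x_i) &&(0\le i,j\le N),\\
&|u_0|,\ |v_0|,\ \|p_i\|_\infty,\ \|q_i\|_\infty\le t &&(0\le i\le N).
\end{aligned}
\end{equation}
Indeed, an interpolant $u-v$ with $u,v\in t\cC$ gives a feasible point through its values and supporting slopes. Conversely, a feasible point defines
\begin{align}\label{eq:lpfunctions}
u(x):=\max_{0\le i\le N}\big\{u_i+p_i^\top(x-x_i)\big\},\qquad v(x):=\max_{0\le i\le N}\big\{v_i+q_i^\top(x-x_i)\big\}.
\end{align}
These functions lie in $t\cC$ and take the values $u_i$ and $v_i$ at $x_i$.

\begin{theorem}\label{th:main}
Let $d=2$. For any $N\ge2$ distinct points, any labels $y$, and any depth $N+2\le L\le\infty$,
\begin{align}
\|y\|_{\DC}\le\|y\|_{\cV_L}\le C\log^2N\,\|y\|_{\DC}.
\end{align}
The upper bound is achieved by a finite network. The lower bound holds at every depth.
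\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:easy}. For the upper bound, assume $y\ne0$ and take an optimal point of \eqref{eq:lp}. Apply Theorem~\ref{th:exact} with $n=N+1$ to the functions $u/t$ and $v/t$ from \eqref{eq:lpfunctions}, and subtract.
\end{proof}

A linear program with $O(N)$ variables and $O(N^2)$ constraints therefore estimates, within $O(\log^2N)$, the least path norm of an interpolant over all widths and depths. Penalized fitting behaves in the same way. For any loss depending on the values at the data, the optimal objective with penalty $\lambda\|f\|_{\cV_\infty}$ lies between the optimal objectives with penalties $\lambda\|f\|_{\DC}$ and $C\lambda\log^2N\,\|f\|_{\DC}$.

There is also a characterization that involves no data. For $f\in C(\Omega)$, let $E_\infty(f,K)$ and $E_{\DC}(f,K)$ be the uniform distances from $f$ to $K\cB_\infty$ and to $K\cD$.

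\begin{corollary}\label{cor:rates}
Let $d=2$ and $f\in C(\Omega)$. For all $K>0$ and $0<\epsilon\le1/2$,
\begin{align}
E_{\DC}(f,K)\le E_\infty(f,K),\qquad E_\infty\big(f,CK\log^2(1/\epsilon)\big)\le E_{\DC}(f,K)+K\epsilon.
\end{align}
Consequently, as $K\to\infty$,
\begin{align}
\sup\{\alpha\ge0:\ E_\infty(f,K)=O(K^{-\alpha})\}=\sup\{\alpha\ge0:\ E_{\DC}(f,K)=O(K^{-\alpha})\}.
\end{align}
\end{corollary}
\begin{proof}
The two inequalities follow from Proposition~\ref{prop:easy} and Theorem~\ref{th:approx}. If $E_{\DC}(f,K)=O(K^{-\alpha})$, take $\epsilon=K^{-\alpha-1}$ to obtain $E_\infty(f,K)=O((K/\log^2K)^{-\alpha})$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} also holds, at finite depths $L\ge N+2$ and with the same constant, for the ELU ($0<\alpha\le1$), CELU and centered softplus spaces of \citet{nakhleh2026}. Their balls contain the ReLU balls, by Lemma~2.7 and Table~1 of that paper. They are also contained in $\cD$. Each normalized activation $\sigma$ is convex, nondecreasing and $1$-Lipschitz, with $\sigma(0)=0$. For $u,v\in\cC$, the function $\sigma(u-v)+v$ is therefore a supremum of functions $\lambda u+(1-\lambda)v+c$ with $0\le\lambda\le1$, and it lies between $u$ and $v$. Hence it belongs to $\cC$.
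\end{remark}

The univariate theorem of \citet{nakhleh2026} rests on a seminorm $I$ with $I(f_+)\le I(f)$. Any such seminorm that is at most one on $\tB_1$ is dominated by every $\Phi_L$. Theorem~\ref{th:exact} shows that in the plane it is at most $C\log^2n$ on the $n$-piece functions in $\cC$. Up to this factor, there is no depth-independent obstruction beyond Proposition~\ref{prop:easy}.

\subsection{Failure in dimension five and above}

On a grid of side $m$ in dimension $d\ge3$, the mean drift is still of order $m^{-2}$, but hitting times are of order $m^d$. Our construction then loses a power of $m$. For $d\ge5$, every construction must lose a power.

\begin{theorem}\label{th:highdim}
For each $d\ge5$ there is $c_d>0$ with the following property. Let $m\ge2$, and consider the uniform grid of $N=m^d$ points in $\Omega$. There is $u\in\cC$, a maximum of $N$ affine functions, such that every $f$ within $c_dN^{-2/d}$ of $u$ on the grid satisfies
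\begin{align}
\|f\|_{\cV_\infty}\ge c_d\,\frac{N^{1/2-2/d}}{\log N}.
\end{align}
In particular, $\cV_\infty$ is a proper subspace of $\DC$.
\end{theorem}

The proof, in Appendix~\ref{app:highdim}, compares how well the two classes fit random signs. The bounds of order $\sqrt{L/N}$ in \citet{golowich2018} and \citet{nakhleh2026} do not pass to the limit $L\to\infty$, so we include a depth-free estimate that is adequate for this purpose.

\section{Conclusion, discussion, and open problems}

For two inputs, penalizing the path norm at unrestricted depth amounts, up to a squared logarithm, to penalizing the Lipschitz constants in a decomposition into convex functions. Proposition~\ref{prop:easy} limits what depth can do, and a sufficiently deep network nearly attains that limit on every dataset. Three questions remain.

\subsection{Removing the logarithms}

We do not know whether $\cV_\infty=\DC$ for $d=2$. By the open mapping theorem and the density of piecewise affine functions in $\cC$, equality holds exactly when the $n$-piece functions in $\cC$ have $\cV_\infty$ norm bounded independently of $n$. We have no lower bound that grows with $n$.

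\subsection{Dimensions three and four}

The DC description holds up to logarithms for $d\le2$ and fails polynomially for $d\ge5$. In the two remaining dimensions, the random walk is too slow, while the random-sign argument gives no polynomial obstruction. Either answer would need a new idea.

\subsection{The depth and width required}

Our exact networks have linear depth and possibly exponential width. It would be useful to know the least depth at which Theorem~\ref{th:exact} holds with a polylogarithmic bound, and whether such a bound is compatible with exact representation at polynomial size.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2018)]{arora2018}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \textit{ICLR}, 2018.

\bibitem[Brunck et~al.(2026)]{brunck2026}
F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

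\bibitem[Dembo et~al.(2004)]{dembo2004}
A.~Dembo, Y.~Peres, J.~Rosen, and O.~Zeitouni. Cover times for Brownian motion and random walks in two dimensions. \textit{Annals of Mathematics}, 160:433--464, 2004.

\bibitem[E and Wojtowytsch(2020)]{e2020}
W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: Function representation, approximation theory and gradient descent dynamics. \textit{CSIAM Transactions on Applied Mathematics}, 1:387--440, 2020.

\bibitem[Few(1955)]{few1955}
L.~Few. The shortest path and the shortest road through $n$ points. \textit{Mathematika}, 2:141--144, 1955.

\bibitem[Golowich et~al.(2018)]{golowich2018}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \textit{COLT}, 2018.

\bibitem[Gonon(2024)]{gonon2024}
L.~Gonon. Deep neural network expressivity for optimal stopping problems. \textit{Finance and Stochastics}, 28, 2024.

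\bibitem[Hanin(2019)]{hanin2019}
B.~Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. \textit{Mathematics}, 7(10):992, 2019.

\bibitem[Hartman(1959)]{hartman1959}
P.~Hartman. On functions representable as a difference of convex functions. \textit{Pacific Journal of Mathematics}, 9:707--713, 1959.

\bibitem[Jiao et~al.(2023)]{jiao2023}
Y.~Jiao, Y.~Wang, and Y.~Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. \textit{Applied and Computational Harmonic Analysis}, 65:249--278, 2023.

\bibitem[Levin and Peres(2017)]{levin2017}
D.~A. Levin and Y.~Peres. \textit{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem[Maiale(2026)]{maiale2026}
F.~P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642, 2026.

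\bibitem[Matthews(1988)]{matthews1988}
P.~Matthews. Covering problems for Markov chains. \textit{Annals of Probability}, 16:1215--1228, 1988.

\bibitem[Nakhleh and Nowak(2026)]{nakhleh2026}
J.~Nakhleh and R.~D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

\bibitem[Neyshabur et~al.(2015)]{neyshabur2015}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \textit{COLT}, 2015.

\bibitem[Ongie et~al.(2020)]{ongie2020}
G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. In \textit{ICLR}, 2020.

\bibitem[Parhi and Nowak(2021)]{parhi2021}
R.~Parhi and R.~D. Nowak. Banach space representer theorems for neural networks and ridge splines. \textit{Journal of Machine Learning Research}, 22(43):1--40, 2021.

\bibitem[Savarese et~al.(2019)]{savarese2019}
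P.~Savarese, I.~Evron, D.~Soudry, and N.~Srebro. How do infinite width bounded norm networks look in function space? In \textit{COLT}, 2019.

\bibitem[Siahkamari et~al.(2020)]{siahkamari2020}
A.~Siahkamari, A.~Gangrade, B.~Kulis, and V.~Saligrama. Piecewise linear regression via a difference of convex functions. In \textit{ICML}, 2020.

\bibitem[Snell(1952)]{snell1952}
J.~L. Snell. Applications of martingale system theorems. \textit{Transactions of the American Mathematical Society}, 73:293--312, 1952.

\bibitem[Tamar et~al.(2016)]{tamar2016}
A.~Tamar, Y.~Wu, G.~Thomas, S.~Levine, and P.~Abbeel. Value iteration networks. In \textit{NeurIPS}, 2016.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yang and Zhou(2025)]{yang2025}
Y.~Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. \textit{Constructive Approximation}, 62:329--360, 2025.

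\bibitem[Zhang et~al.(2018)]{zhang2018}
L.~Zhang, G.~Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In \textit{ICML}, 2018.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:chain}}\label{app:chain}

Markov's inequality gives $\bP_p(\tau_q>\lceil2H\rceil)\le1/2$ for all $p,q$. By the Markov property,
\begin{align}\label{eq:tail}
\bP_p\big(\tau_q>k\lceil2H\rceil\big)\le2^{-k},\qquad k=1,2,\dots.
\end{align}
For $S\subset\{2,\dots,n\}$ and $p\in G$, define
\begin{align}
u_S:=\max_{i\in S\cup\{1\}}f_i,\qquad \psi(S,p):=\Phi_{L+|S|}(u_S-F_p),\qquad e_i:=\Phi_L(f_i-F_{\pi(i)}).
\end{align}
We prove three inequalities for $\psi$ and then apply them along the chain.

\paragraph{A crude bound.} For $i\in S$ we have
\begin{align}\label{eq:insert}
u_S=f_i+(u_{S\setminus\{i\}}-f_i)_+.
\end{align}
Induction on $|S|$, using \eqref{eq:rules}, gives $\Phi_{L+|S|}(u_S)\le(2|S|+1)M$. Therefore
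\begin{align}\label{eq:crude}
\psi(S,p)\le(2|S|+2)M.
\end{align}
In particular, all the quantities below are finite.

\paragraph{Removing an index.} Let $i\in S$ and $p=\pi(i)$. We can rewrite \eqref{eq:insert} as
\begin{align}
u_S-F_p=(f_i-F_p)+\big((u_{S\setminus\{i\}}-F_p)-(f_i-F_p)\big)_+.
\end{align}
By \eqref{eq:rules} and the triangle inequality,
\begin{align}\label{eq:remove}
\psi(S,p)\le\psi(S\setminus\{i\},p)+2e_i.
\end{align}

\paragraph{Moving the reference.} The definition of the drift gives $u_S-F_p=\sum_qP(p,q)(u_S-F_q)+\delta_p$. Hence
\begin{align}\label{eq:move}
\psi(S,p)\le\sum_qP(p,q)\,\psi(S,q)+\Phi_L(\delta_p).
\end{align}
This step is linear and adds no depth.

\paragraph{Running the chain.} Start from $X_0\sim\mu$. Put $S_{-1}:=\{2,\dots,n\}$ and
\begin{align}
S_t:=\big\{i\in S_{-1}:\ \pi(i)\notin\{X_0,\dots,X_t\}\big\},\qquad t\ge0.
\end{align}
Every $i\in S_{t-1}\setminus S_t$ has $\pi(i)=X_t$, so repeated use of \eqref{eq:remove} gives
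\begin{align}
\psi(S_{t-1},X_t)\le\psi(S_t,X_t)+2\sum_{i\in S_{t-1}\setminus S_t}e_i.
\end{align}
The set $S_t$ is determined by $X_0,\dots,X_t$, and $X_t$ has law $\mu$. Thus \eqref{eq:move} and the Markov property give
\begin{align}
\bE\,\psi(S_t,X_t)\le\bE\,\psi(S_t,X_{t+1})+\sum_p\mu(p)\Phi_L(\delta_p).
\end{align}
Alternate these two inequalities up to time $T:=\lceil2H\rceil\lceil\log_2n\rceil$. Each index is removed at most once, so
\begin{align}
\bE\,\psi(S_{-1},X_0)\le\bE\,\psi(S_T,X_T)+2\sum_ie_i+T\sum_p\mu(p)\Phi_L(\delta_p).
\end{align}
By \eqref{eq:tail}, $\bE|S_T|\le n2^{-\lceil\log_2n\rceil}\le1$. By \eqref{eq:crude}, the first term on the right is therefore at most $4M$. Finally, $\Phi_{L+n-1}(\max_if_i)\le\psi(S_{-1},p)+M$ for every $p$. Averaging over $p\sim\mu$ proves \eqref{eq:chain}. \qed

\subsection{Hitting times and the proof of Corollary~\ref{cor:pool}}\label{app:hitting}

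For $m\ge2$, put $h:=2/(m-1)\le4/m$ and $G_m:=\{-1,-1+h,\dots,1\}^2$. The \textit{grid walk} on $G_m$ chooses one of the four steps $(\pm h,0),(0,\pm h)$ uniformly. It takes the step if the result lies in $G_m$, and stays in place otherwise. Its transition matrix is symmetric, so the uniform distribution is stationary. The following estimate is standard \citep[Chapter~10]{levin2017}.

\begin{lemma}\label{lem:hitting}
For simple random walk on $\Z_s^2$, $s\ge2$, all expected hitting times are at most $4s^2(1+\ln(s/2))$. For the grid walk on $G_m$, they are at most $H_m:=16m^2(1+\ln m)$.
\end{lemma}
\begin{proof}
Index the characters of $\Z_s^2$ by $k\in\Z^2\cap(-s/2,s/2]^2$. The eigenvalues of the walk are $\lambda_k=\frac12\sum_{j=1}^2\cos(2\pi k_j/s)$. Since $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$, we have $1-\lambda_k\ge4\|k\|_2^2/s^2$. The function
\begin{align}
\phi(z):=\sum_{k\ne0}\frac{1-\cos(2\pi k^\top z/s)}{1-\lambda_k}
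\end{align}
vanishes at $0$ and satisfies $(\phi-P\phi)(z)=-\sum_{k\ne0}\cos(2\pi k^\top z/s)=1$ for $z\ne0$. These equations characterize $\bE_z\tau_0$. At most $8j$ frequencies have $\|k\|_\infty=j$, so
\begin{align}
\phi(z)\le\frac{s^2}{2}\sum_{1\le j\le s/2}\frac{8j}{j^2}\le4s^2\big(1+\ln(s/2)\big).
\end{align}
Translation invariance gives the first claim. For the second, take $s=2m$ and fold each coordinate by $j\mapsto-1+h\min\{j,2m-1-j\}$ for $0\le j<2m$. This maps the torus walk to the grid walk, and the grid walk hits a point no later than the torus walk hits any given preimage of it.
\end{proof}

To prove Corollary~\ref{cor:pool}, apply Theorem~\ref{th:chain} to simple random walk on $\Z_m^2$, with the $f_i$ enumerating the $F_p$. The first sum in \eqref{eq:chain} vanishes. Moreover, $\delta_p=\frac14\Delta F_p$, $\mu(p)=m^{-2}$, and $\lceil2H\rceil\lceil\log_2m^2\rceil\le Cm^2\log^2m$. \qed

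\subsection{Proof of Theorem~\ref{th:exact}}\label{app:exact}

The first two steps apply to every $u\in\cC$ and every $m\ge2$. They are used again in Appendix~\ref{app:approx}.

\paragraph{The supporting planes.} For $p\in\R^2$, define
\begin{align}
u^*(p):=\max_{x\in\Omega}\{p^\top x-u(x)\},\qquad \ell_p(x):=p^\top x-u^*(p).
\end{align}
Thus $\ell_p$ is the largest affine function of slope $p$ lying below $u$ on $\Omega$. For each $x\in\Omega$, there is $p(x)\in[-1,1]^2$ with $\ell_{p(x)}(x)=u(x)$. The function $u^*$ is convex, and $|u^*(p)-u^*(q)|\le\|p-q\|_1$. Since $|u|\le3$ on $\Omega$, we also have $|u^*|\le5$ on $[-1,1]^2$. For $p,q\in[-1,1]^2$, it follows that
\begin{align}\label{eq:planes}
\kappa(\ell_p)\le9,\qquad\kappa(\ell_p-\ell_q)\le3\|p-q\|_1,\qquad\|\ell_p-\ell_q\|_\infty\le2\|p-q\|_1,
\end{align}
with $\kappa$ as in \eqref{eq:kappa}.

\paragraph{The mean drift is of order $m^{-2}$.} Let $P$ be the grid walk on $G_m$, and take $F_p:=\ell_p$. The drift is the affine function $\delta_p(x)=a_p^\top x-\beta_p$, where
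\begin{align}
a_p:=\sum_qP(p,q)\,q-p,\qquad\beta_p:=\sum_qP(p,q)\,u^*(q)-u^*(p).
\end{align}
The $j$th coordinate of $a_p$ has absolute value $h/4$ if $p_j=\pm1$, and is zero otherwise. For each $j$, a fraction $2/m$ of the grid has $p_j=\pm1$. Hence
\begin{align}
\frac1{m^2}\sum_p\|a_p\|_1=\frac hm\le\frac4{m^2}.
\end{align}
Jensen's inequality and the Lipschitz bound on $u^*$ give
\begin{align}
\beta_p\ge u^*(p+a_p)-u^*(p)\ge-\|a_p\|_1,
\end{align}
so $|\beta_p|\le\beta_p+2\|a_p\|_1$. On the other hand, $\sum_p\beta_p=0$ because the uniform distribution is stationary. Therefore
\begin{align}\label{eq:drift}
\frac1{m^2}\sum_p\kappa(\delta_p)\le\frac1{m^2}\sum_p\big(4\|a_p\|_1+\beta_p\big)\le\frac{16}{m^2}.
\end{align}

\paragraph{Rounding the slopes.} Now suppose that $u=\max_{i\le n}f_i$ with each $f_i$ affine. The functions that agree with $u$ on some open subset of $\Omega$ already have maximum $u$, by continuity. After replacing the others by repetitions, we may assume that $f_i=\ell_{p_i}$ with $p_i\in[-1,1]^2$.

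Take $m:=n$, and let $\pi(i)$ be a point of $G_m$ nearest to $p_i$. Then $\|p_i-\pi(i)\|_1\le h\le4/n$, so \eqref{eq:planes} gives $\Phi_2(f_i-\ell_{\pi(i)})\le12/n$. Apply Theorem~\ref{th:chain} with $L=2$, $M=9$ and $H=H_n$. Using \eqref{eq:drift} and $\lceil2H_n\rceil\le33n^2(1+\ln n)$, we obtain
\begin{align}
\Phi_{n+1}(u)\le45+24+528\,(1+\ln n)\lceil\log_2n\rceil\le C\log^2n.
\end{align}
\qed

\subsection{Proof of Theorem~\ref{th:approx}}\label{app:approx}

Fix $u\in\cC$ and $m\ge2$, and keep the notation of Appendix~\ref{app:exact}. Let $T:=\lceil2H_m\rceil\lceil\log_2m\rceil$. For $p\in G_m$, define
\begin{align}\label{eq:snell}
U_{p,0}:=\ell_p,\qquad U_{p,t+1}:=\max\Big\{\ell_p,\ \sum_qP(p,q)U_{q,t}\Big\},\qquad U:=\frac1{m^2}\sum_pU_{p,T}.
\end{align}

\paragraph{The error.} By induction, $\ell_p\le U_{p,t}\le u$. We claim that for all $x\in\Omega$, $p,q\in G_m$ and $t\ge0$,
\begin{align}\label{eq:error}
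u(x)-U_{p,t}(x)\le u(x)-\ell_q(x)+8\,\bP_p(\tau_q>t).
\end{align}
For $p=q$, this follows from $U_{q,t}\ge\ell_q$. For $p\ne q$ and $t=0$, it follows from $u\ge\ell_q$ and $u(x)-\ell_p(x)\le2\|p(x)-p\|_1\le8$. For $p\ne q$, the induction step follows from
\begin{align}
U_{p,t+1}\ge\sum_{p'}P(p,p')U_{p',t},\qquad\bP_p(\tau_q>t+1)=\sum_{p'}P(p,p')\,\bP_{p'}(\tau_q>t).
\end{align}
Now choose $q$ nearest to $p(x)$. By \eqref{eq:planes}, $u(x)-\ell_q(x)\le2h\le8/m$. By \eqref{eq:tail}, $\bP_p(\tau_q>T)\le1/m$. Thus \eqref{eq:error} gives $0\le u-U\le16/m$.

\paragraph{The network.} The functions $g_{p,t}:=U_{p,t}-\ell_p$ satisfy
\begin{align}\label{eq:layer}
g_{p,0}=0,\qquad g_{p,t+1}=\Big(\sum_qP(p,q)g_{q,t}+\delta_p\Big)_+.
\end{align}
Let the first hidden layer consist of the five neurons $(\pm x_1)_+$, $(\pm x_2)_+$ and $1$, and copy them to every later layer with weight one. For $1\le t\le T$, hidden layer $t+1$ also contains the $m^2$ neurons $g_{p,t}$. They are computed by \eqref{eq:layer}, with $\delta_p$ read from the five copied neurons. The output is $U=m^{-2}\sum_p(g_{p,T}+\ell_p)$. This network has width $m^2+5$ and depth $T+2$. Only the weights leaving the constant neuron depend on $u$.

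\paragraph{The path norm.} Let $c_{p,t}$ be the sum of the absolute path products ending at $g_{p,t}$. The corresponding sum for each copied neuron is one, so
\begin{align}
c_{p,0}=0,\qquad c_{p,t+1}=\sum_qP(p,q)c_{q,t}+\kappa(\delta_p).
\end{align}
Average over $p$, using stationarity and \eqref{eq:drift}. This gives $m^{-2}\sum_pc_{p,T}\le16T/m^2$. The path norm of the network is therefore at most $9+16T/m^2\le C\log^2m$.

For $f=u-v\in\cD$, take $m:=\lceil32/\epsilon\rceil$ and subtract the networks for $u$ and $v$. \qed

\subsection{Proof of Theorem~\ref{th:highdim}}\label{app:highdim}

Let $\gamma_0,\gamma_1,\dots,\gamma_N$ be independent standard Gaussians, and put $R:=d+1$. Every function in every $\tB_L$ takes values in $[-R,R]$.

\begin{lemma}\label{lem:gauss}
For any $x_1,\dots,x_N\in\Omega$,
\begin{align}
\bE\sup_{f\in\cB_\infty}\frac1{\sqrt N}\sum_{i=1}^N\gamma_if(x_i)\le7R+4+4R\ln N.
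\end{align}
\end{lemma}

\paragraph{Setup for the proof of Lemma~\ref{lem:gauss}.} We express both $\max\{\cdot,0\}$ and $\min\{\cdot,0\}$ through a single nonexpansive map, so that no choice of sign has to be paid for at each layer. Identify functions with their vectors of values in $\R^N$. Give $\R^N\times\R$ the Hilbert norm $\|(z,s)\|^2:=N^{-1}\sum_iz_i^2+s^2$, and for bounded sets $K$ define
\begin{align}
w(K):=\bE\sup_{(z,s)\in K}\Big(\frac1{\sqrt N}\sum_i\gamma_iz_i+\gamma_0s\Big).
\end{align}
This quantity is additive under Minkowski sums and is unchanged by convex hulls. It does not increase under $1$-Lipschitz maps. This last property is the Sudakov--Fernique inequality, which says that of two centered Gaussian processes, one with smaller increment variances has smaller expected supremum \citep[Theorem~7.2.11]{vershynin2018}.

Let $\Pi$ be the nearest-point projection onto the closed convex cone $\{(z,s):\|z\|_\infty\le s\}$. It is $1$-Lipschitz. Fix $\eta>0$ and define
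\begin{align}
Q:=\{(\alpha\one,\beta):|\alpha|\le1,\ |\beta|\le3\},\qquad K_0:=\tB_1\times[0,R],\qquad K_{j+1}:=\conv\Pi(K_j+\eta Q).
\end{align}
Since $w(Q)\le4$ and $w(K_0)\le2R$, we have
\begin{align}\label{eq:width}
w(K_j)\le2R+4j\eta.
\end{align}
For a vector $f$ with entries in an interval $I=[c-r,c+r]$, put $J(f,I):=(f-c\one,r)$. This point lies in the cone, so if it belongs to $K_j$, it belongs to all later sets in the sequence. The map $J$ respects convex combinations of pairs $(f,I)$. It is unchanged when the same constant is added to $f$ and to $I$.

\paragraph{Shrinking the interval.} Let $I'=[c'-r',c'+r']\subset I$ and $D:=r-r'$. Let $\clip_{I'}$ denote entrywise projection onto $I'$. We claim that
\begin{align}\label{eq:shrink}
J(f,I)\in K_j\quad\Longrightarrow\quad J(\clip_{I'}f,I')\in K_{j+\lceil D/\eta\rceil}.
\end{align}
By interpolating linearly between $I$ and $I'$, it suffices to treat $0<D\le\eta$. Put $z:=f-c'\one$ and $e:=N^{-1}\sum_i(|z_i|-r')_+$. Since $|c-c'|\le D$, we have $0\le e\le2D$. Consequently,
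\begin{align}
(z,r'-e)-J(f,I)=\big((c-c')\one,\,-D-e\big)\in\eta Q.
\end{align}
The last coordinate of $\Pi(z,r'-e)$ minimizes the convex function
\begin{align}
s\mapsto\frac1N\sum_i(|z_i|-s)_+^2+(s-r'+e)^2
\end{align}
over $s\ge0$. The derivative of this function vanishes at $s=r'$. Hence $\Pi(z,r'-e)=J(\clip_{I'}f,I')$, which proves \eqref{eq:shrink}.

\paragraph{Induction on depth.} We claim that every $f\in\tB_L$ has its entries in an interval $I$ of radius $r\le R$ with the following property. For each $t\ge0$, there is a vector $\tilde f$ with entries in $I$ such that
\begin{align}\label{eq:induction}
J(\tilde f,I)\in K_{\lfloor t/\eta\rfloor+L},\qquad\|f-\tilde f\|_\infty\le(2R-r)e^{-t/(2R)}.
\end{align}
For $L=1$, take $I=[-R,R]$ and $\tilde f=f$. The property is preserved by convex combinations, because the sets $K_j$ are convex and the error bound is affine in $r$. Since $\tB_L$ is symmetric, $\tB_{L+1}$ is the convex hull of the functions $\max\{g,0\}$ and $\min\{g,0\}$ with $g\in\tB_L$. It therefore suffices to treat one such function $f$.

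Let $I$, of radius $r$, be the interval for $g$. We can write $f=\clip_{I'}g+a\one$ for an interval $I'\subset I$ and a constant $a$. Indeed, take $a=0$ and let $I'$ be the intersection of $I$ with the appropriate half-line. If this intersection is empty, then $f=0$, and we take $I'$ to be any single point of $I$. Assign to $f$ the interval $I'+a$, of radius $r'$, and put $D:=r-r'$. Then
\begin{align}\label{eq:potential}
2R-r=(2R-r')\Big(1-\frac D{2R-r'}\Big)\le(2R-r')e^{-D/(2R)}.
\end{align}
If $t\ge D$, take the approximation $\tilde g$ for the parameter $t-D$, and put $\tilde f:=\clip_{I'}\tilde g+a\one$. The required membership follows from \eqref{eq:shrink} and $\lfloor(t-D)/\eta\rfloor+\lceil D/\eta\rceil\le\lfloor t/\eta\rfloor+1$. The error bound follows from \eqref{eq:potential}, since clipping does not increase distances.

If $t<D$, let $\tilde f$ be constant and equal to the midpoint of $I'+a$. Its image under $J$ is $(0,r')\in K_0$. By \eqref{eq:potential}, its error is at most $R\le2R-r\le(2R-r')e^{-t/(2R)}$. This completes the induction.

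\paragraph{Conclusion of the proof of Lemma~\ref{lem:gauss}.} Given a depth $L$, use the construction with $\eta:=1/L$ and $t:=R\ln N$. The error in \eqref{eq:induction} is then at most $2R/\sqrt N$. Write $J(\tilde f,I)=(z,r)$, so that $\tilde f=z+c\one$. Here $|c|\le2R$, because $I$ has radius at most $R$ and meets $[-R,R]$. Thus
\begin{align}
\frac1{\sqrt N}\sum_i\gamma_if_i\le\Big(\frac1{\sqrt N}\sum_i\gamma_iz_i+\gamma_0r\Big)+R|\gamma_0|+\frac{2R}{\sqrt N}\Big|\sum_i\gamma_i\Big|+\frac{2R}N\sum_i|\gamma_i|.
\end{align}
By \eqref{eq:width}, the expected supremum over $f\in\tB_L$ is at most $2R+4(t+1)+5R$. This bound does not depend on $L$. It passes to the increasing union by monotone convergence, and then to the uniform closure. \qed

\paragraph{Convex functions fit random signs.} We now prove Theorem~\ref{th:highdim}. Let $x_1,\dots,x_N$ be the grid in $\Omega$ with spacing $h=2/(m-1)$. For $\xi\in\{\pm1\}^N$, define
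\begin{align}
u_\xi(x):=\frac1R\max_{i\le N}\Big\{x_i^\top x-\frac12\|x_i\|_2^2+\frac{h^2}4\xi_i\Big\}.
\end{align}
This is a maximum of $N$ elements of $\tB_1$, so $u_\xi\in\cC$. At $x=x_j$, the $i$th term in braces equals $\frac12\|x_j\|_2^2-\frac12\|x_i-x_j\|_2^2+\frac{h^2}4\xi_i$, which is largest for $i=j$. Therefore
\begin{align}
u_\xi(x_j)=\frac{\|x_j\|_2^2}{2R}+\frac{h^2}{4R}\xi_j.
\end{align}
Suppose that every $u_\xi$ is within $h^2/(8R)$, on the grid, of some $f_\xi\in K\cB_\infty$. Choose $\xi_j$ to be the sign of $\gamma_j$. The quadratic term does not depend on the signs and contributes zero in expectation, so
\begin{align}
\bE\,\frac1{\sqrt N}\sum_j\gamma_jf_\xi(x_j)\ge\sqrt N\,\frac{h^2}{8R}\sqrt{\frac2\pi}.
\end{align}
Since $h\ge2N^{-1/d}$, Lemma~\ref{lem:gauss} forces $K\ge c_d'N^{1/2-2/d}/\log N$ for some $c_d'>0$. At least one $u_\xi$ therefore has the stated property, with a suitable $c_d$.

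For $d\ge5$ this lower bound is unbounded, while $\|u_\xi\|_{\DC}\le1$. If $\cV_\infty$ and $\DC$ were equal as sets, Proposition~\ref{prop:easy} and the open mapping theorem would make their norms equivalent. Hence the inclusion is proper. \qed

\end{document}
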